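\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{corollary}[theorem]{\indent Corollary}
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{example}{\indent Example}[section]
\newtheorem{definition}{\indent Definition}[section]

\newcommand{\ff}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dist}{\mathsf{d}}

\title{Rounds versus Transmissions for Data Dissemination in Directed Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the number of transmissions in the data dissemination problem depends on the number of rounds. The network is a strongly connected directed graph with $k$ nodes and diameter $r_0$, the side information is arbitrary, and every node requests all the symbols that it lacks. Over any finite field and for every $r>r_0$, we construct in expected polynomial time an $r$-round linear protocol whose number of transmissions is within a factor $O(\frac{r}{r-r_0}\log k)$ of a cut-set lower bound. That lower bound holds for any number of rounds. By comparison, the multi-round bound of Kubjas and Skachek can exceed the optimum by a factor $\Omega(k)$. For $2\le r_0\le k^{1/3}$ and $r=r_0+s$, we show that the worst-case ratio of the $r$-round optimum to the lower bound is $\Theta(r_0\log k)$ if $s=1$, and $\Theta(\log k+r_0/s)$ if $s\ge 8\lceil\log_2k\rceil$. For the values of $s$ in between, we determine it up to a factor $O(\log\log k)$.
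\end{abstract}

\section{Introduction}

The \emph{data dissemination problem} concerns a network of $k$ nodes, each of which holds some of $n$ information symbols and requests others. A transmission is heard by all the out-neighbors of its sender. The task is to meet all the requests with few transmissions in a given number of rounds.

The problem was formulated by Kubjas and Skachek~\cite{KS} as a common extension of index coding~\cite{BirkKol} and data exchange~\cite{RSS}. For a network of diameter $r_0$ in which every node requests all its missing symbols, \cite[Theorem VI.4]{KS} bounds the number of transmissions in $r\ge r_0$ rounds by a sum of minimum ranks. No efficient way to evaluate this sum is given there, and its distance from the optimum is examined only experimentally.

The same requests were studied under the name \emph{coded cooperative data exchange}. Courtade and Wesel~\cite{CW} characterized the feasible $r$-round schedules over large fields, and observed that finding a best one is NP-hard. They also showed that the cut-set bound is approached when the symbols can be split into arbitrarily many parts.

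For indivisible symbols and unlimited rounds, Gonen and Langberg~\cite{GL} proved that approximation within $c\log k$ is NP-hard for some $c>0$. On undirected graphs they obtained the ratio $O(\log k)$ in special cases, such as disjoint side information, and $O(n\log k)$ in general. The journal version of their work relates directed networks to the directed Steiner tree problem. Their schemes are uncoded, and uncoded schemes can lose a factor $n$: consider a star whose center holds everything and whose $n$ leaves each miss a different symbol.

More is known for a single symbol, where the problem is a directed form of connected domination. With no limit on the rounds it has a logarithmic approximation~\cite{CKOZ}. With such a limit it is a shallow-light directed Steiner tree problem, for which~\cite{CS} achieves the ratio $O(k^{\varepsilon})$ while exceeding the limit by a factor $1+\varepsilon$. Joining a set cover to the source by shortest paths gives the ratio $O(r_0\log k)$; see~\cite{ADDRS}.

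The protocol of~\cite{KS} forwards everything as early as possible, so it ends after $r_0$ rounds however large $r$ is. This can be very costly.

\begin{example}
\label{ex:intro}
A node $\rho$ holds the only symbol. The graph contains the paths $\rho\to p_i\to v_i$ for $0\le i\le m$, and edges from $v_0$ to $v_1,\dots,v_m$. In addition, every node has edges to $\rho$ and to all the $p_i$, so the diameter is two. In two rounds, $\rho$ and all the $p_i$ must transmit, which makes $m+2$ transmissions. In three rounds, one transmission by each of $\rho$, $p_0$ and $v_0$ is enough.
\end{example}

We improve~\cite[Theorem VI.4]{KS}, under the same assumptions, by making use of the spare rounds. For every $r>r_0$ and every finite field, we construct in expected polynomial time an $r$-round protocol that is within a factor $O(\frac{r}{r-r_0}\log k)$ of the best protocol with any number of rounds. In particular, $(1+\varepsilon)r_0$ rounds give the ratio $O(\log k)$ for every fixed $\varepsilon>0$, which matches the hardness bound of~\cite{GL}. We know of no earlier polylogarithmic ratio for directed networks with arbitrary side information, even without a limit on the rounds. We also give finer bounds and networks on which they are tight. For $2\le r_0\le k^{1/3}$ and $r>r_0$, these determine the worst-case gap to our cut-set bound up to a constant factor if $r=r_0+1$ or $r\ge r_0+8\lceil\log_2k\rceil$, and up to a factor $O(\log\log k)$ otherwise.

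The proofs use several known tools: random linear coding~\cite{Ho}, randomized rounding~\cite{RT}, randomly sampled levels with pointers to the nearest higher node~\cite{TZ}, and the repair of a tree by direct paths at regular intervals, as in shallow-light trees~\cite{KRY}.

\section{Notation}

Let $[n]=\{1,\dots,n\}$, and let $\ff=\ff_q$ be any finite field. A \emph{form} is a vector in $\ff^n$, and its \emph{value} is its inner product with the information vector $(x_1,\dots,x_n)$. Random forms are always uniform and independent. Logarithms are binary. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

For $k\ge2$, define the iterated logarithms
\[
L_0=k,\qquad L_{j+1}=\max\{1,\lceil\log L_j\rceil\}.
\]
Then $2^{L_{j+1}}\ge L_j$, and
\begin{equation}
L_{j+1}\le\tfrac23L_j\quad\text{whenever }L_j\ge2.
\label{eq:decay}
\end{equation}
Let $m^*$ be the least $j$ with $L_j=1$. The integers $L_j$ decrease strictly up to that point, so $m^*\le L_1$ and $m^*\le L_2+1$.

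In a directed graph, $\dist(u,v)$ is the length of a shortest path from $u$ to $v$. We write $S_t(v)=\{u:\dist(u,v)=t\}$. Thus $S_1(v)$ is the set of in-neighbors of $v$.

\section{Problem setup}

We use the model of~\cite[Sections III and VI]{KS}.
\begin{itemize}
\item The graph $\graph(\cV,\cE)$ is directed and strongly connected, with $k\ge2$ nodes and diameter $r_0$. By~\cite[Lemma III.1]{KS}, it is $r_0$-solvable.
\item Node $v$ holds the symbols $x_i\in\ff$, $i\in\cP_v$, and requests those indexed by $\cT_v=[n]\setminus\cP_v$. Every symbol is held by some node, and some $\cT_v$ is nonempty.
\item In one round, a node may make any number of transmissions. Each is one element of $\ff$, a linear combination of what the node knew before that round. It reaches all the out-neighbors without error.
\item The protocol is designed centrally, with knowledge of $\graph$ and of the sets $\cP_v$.
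\end{itemize}
Let $\tau_r$ be the least number of transmissions that satisfies all the requests in at most $r$ rounds. Our lower bounds also cover \emph{nonlinear} protocols, in which the schedule is fixed but the transmissions are arbitrary functions of what the sender knows.

Put $d_v=|\cT_v|$, and let $\delta_i(v)$ be the least distance from a holder of $x_i$ to $v$. For $t\ge1$, define
\begin{align*}
f_t(v)&=|\{i:\delta_i(v)\ge t\}|,\\
g_t(v)&=\sum_{j=1}^tf_j(v)=\sum_{i=1}^n\min\{t,\delta_i(v)\},
\end{align*}
and let $g(v)=g_\infty(v)=g_{r_0}(v)$. We have $f_1(v)=d_v$. Since $f_t(v)$ is nonincreasing in $t$,
\begin{equation}
g_t(v)\ge tf_{t+1}(v),\quad g_t(v)\ge\frac t{r_0}g(v)\quad(t\le r_0).
\label{eq:concave}
\end{equation}
By forwarding each symbol along a shortest path, $v$ can obtain all the symbols in $r_0$ rounds with $g(v)$ transmissions. We then say that $v$ \emph{collects}.

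\begin{definition}
Let $\Lambda$ be the minimum of $\sum_{u\in\cV}b_u$ over the real vectors $b\ge0$ that satisfy
\begin{equation}
\sum_{u\in S_t(v)}b_u\ge f_t(v)\quad\text{for all }v\in\cV,\ t\in[r_0].
\label{eq:LP}
\end{equation}
\end{definition}

These $kr_0$ inequalities are among the cut-set inequalities of~\cite{CW}. Those with $t=1$ are the domination constraints used in~\cite{GL}. The next proposition contains the lower bound $\max_vg(v)$ of~\cite[Proposition VI.1]{KS}.

\begin{proposition}
\label{prop:lower}
Every protocol, linear or not and with any number of rounds, makes at least $\Lambda$ transmissions. Moreover, $\Lambda\ge g(v)\ge d_v$ for all $v$.
\end{proposition}
\begin{proof}
Let $b_u$ be the number of transmissions of $u$. Fix $v$ and $t$, and let $B=\{u:\dist(u,v)<t\}$. Every edge entering $B$ starts in $S_t(v)$. Set all the symbols held in $B$ to zero. By induction on the rounds, the transmissions from $S_t(v)$ determine all that the nodes of $B$ know. Hence they determine the other $f_t(v)$ symbols, which gives~(\ref{eq:LP}). Summing~(\ref{eq:LP}) over $t$ gives $\Lambda\ge g(v)$.
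\end{proof}

From now on, $b$ is a fixed optimal solution of~(\ref{eq:LP}). It can be computed in polynomial time, and $\Lambda\le nk$.

We will also need a standard estimate. The values of $N$ random forms fail to determine the symbols missing at $v$ only if all the forms vanish on some nonzero vector supported on $\cT_v$. By the union bound, this has probability at most
\begin{equation}
\min\{1,q^{d_v-N}\}\le\min\{1,2^{d_v-N}\}.
\label{eq:rank}
\end{equation}

\section{Protocols with spare rounds}

Our protocols have two stages. The first delivers the values of a small number of forms, called seeds, to selected nodes. The second completes the dissemination by a few rounds of local broadcasts.

\subsection{Seeds and their direct delivery}

Let $\beta=\max\{1,\min_vd_v\}$. Every node has $d_v=0$ or $d_v\ge\beta$. A form may involve symbols from all over the network, so computing it at one node and then forwarding it could take $2r_0$ rounds. The following lemma avoids this delay.

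\begin{lemma}
\label{lem:direct}
The values of any $N\ge\beta$ forms can be delivered to any node $u$ in $r_0$ rounds with at most $2r_0N$ transmissions.
\end{lemma}
\begin{proof}
Let $z$ be a node with the least $d_z$. It evaluates the part of each form that is supported on $\cP_z$, and sends these $N$ values to $u$ along a shortest path. At the same time, the $d_z\le N$ symbols missing at $z$ are forwarded to $u$ from their holders. Then $u$ adds the missing terms.
\end{proof}

A \emph{block} is a list of $\beta$ forms assigned to one node.

\begin{lemma}
\label{lem:seeds}
Let $1\le m\le m^*$. In expected polynomial time one can find a set of blocks, called \emph{seeds}, with $O(L_m\Lambda)$ forms in total and with the following property. Once every node knows the values of its seeds, all the requests can be satisfied in $m$ further rounds with $O(L_1\Lambda)$ transmissions.
\end{lemma}
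We prove this lemma in the appendix.

\subsection{A random forest}

When $r_0$ is large, direct delivery of all the seeds is too expensive. We will supply most of them from nearby nodes.

Put $h=L_1$, $c_u=b_u+\Lambda/k$, and $\theta_R=2^R\Lambda/k$ for integers $R\ge0$. Note that $\sum_uc_u=2\Lambda$, $c_u\ge\theta_0$ and $\theta_h\ge\Lambda$. Give the nodes independent \emph{levels} $R_u\in\{0,\dots,h\}$ with
\[
\Pr[R_u\ge R]=\min\{1,c_u/\theta_R\},\qquad0\le R\le h.
\]
Let $t(w)$ be the least distance to $w$ from a node of higher level, with $t(w)=\infty$ if there is no such node.

Fix an integer $\ell\in[r_0]$. If $t(w)\le\ell$, choose a node of higher level at distance $t(w)$ as the \emph{parent} $\pi(w)$. Otherwise, $w$ is a \emph{root}. Levels increase from child to parent, so we obtain a forest of height at most $h$. We call $w$ a \emph{hub} if $t(w)\ge2$, and denote the set of hubs by $\cH$. Every root is a hub.

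\begin{lemma}
\label{lem:forest}
In expected polynomial time one can choose a random set $\cA\subseteq\cH$ of \emph{anchors}, which contains all the roots, such that:
\begin{enumerate}
\item if $w_i\notin\cA$ and $w_{i+1}=\pi(w_i)$ for $0\le i<m$, then
\begin{equation}
\sum_{i=0}^{m-1}t(w_i)\le2m+3\ell;
\label{eq:depth}
\end{equation}
\item the following bounds hold:
\begin{align}
\EE\sum_{w\in\cH}d_w&=O(\Lambda),\label{eq:hubs}\\
\EE\sum_{w\in\cH}g_{t(w)}(w)&=O(h\Lambda),\label{eq:links}\\
\EE\sum_{w\in\cA}g(w)&=O(\Lambda r_0/\ell).\label{eq:anchors}
\end{align}
\end{enumerate}
\end{lemma}
The proof is deferred to the appendix.

\subsection{The number of transmissions}

We can now state our main result.

\begin{theorem}
\label{thm:main}
Consider any instance as in Section III, and let $r=r_0+s$ with $s\ge1$. Over any finite field, there is a linear protocol with at most $r$ rounds and $O(\gamma\Lambda)$ transmissions, for each of the following choices of $\gamma$:
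\begin{align*}
\text{(a)}\quad\gamma&=L_1+r_0L_s,&&\text{if }s\ge1;\\
\text{(b)}\quad\gamma&=L_1+r_0/s,&&\text{if }s\ge8L_1;\\
\text{(c)}\quad\gamma&=(L_1+r_0/s)L_2,&&\text{if }s\ge2.
\end{align*}
The protocol can be found in expected time polynomial in $k$, $n$ and $\log q$.
\end{theorem}
The proof is given in the appendix.

\begin{corollary}
\label{cor:main}
For every $r>r_0$,
\[
\Lambda\le\tau_r=O\Big(\frac r{r-r_0}\,\Lambda\log k\Big),
\]
and a protocol that meets this bound can be found in expected polynomial time.
\end{corollary}
\begin{proof}
For $s\ge8L_1$, use part (b). For $s<8L_1$, (\ref{eq:decay}) gives $L_s\le\max\{1,(2/3)^{s-1}L_1\}$. Hence $sL_s=O(L_1)$, and part (a) applies.
\end{proof}

Thus $\lceil(1+\varepsilon)r_0\rceil$ rounds suffice to come within a factor $O((1+1/\varepsilon)\log k)$ of $\min_r\tau_r$. By part (b), the factor $O(\log k)$ is also reached with $r_0+O(\log k+r_0/\log k)$ rounds. By~\cite[Theorem 1]{GL}, the order of this factor cannot be improved unless NP has randomized polynomial-time algorithms.

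The rank condition of~\cite[Theorem VI.4]{KS} makes every node learn, in each round, all that its in-neighbors knew. That bound is therefore at least $\tau_{r_0}$ for every $r$. In Example~\ref{ex:intro} with $r\ge3$, it is $\Omega(k)$, while $\tau_r\le3$ and Corollary~\ref{cor:main} gives $O(\log k)$. On some instances, such as complete graphs, the bound of~\cite{KS} is exact, and the smaller of the two bounds should be used.

\section{Tightness of the bounds}

Fix the field. Let $\Gamma(k,r_0,s)$ be the supremum of $\tau_{r_0+s}/\Lambda$ over all instances with $k$ nodes and diameter $r_0$.

\begin{theorem}
\label{thm:tight}
Let $2\le r_0\le k^{1/3}$. Then
\begin{align*}
\Gamma(k,r_0,0)&=\Omega(k/r_0),\\
\Gamma(k,r_0,1)&=\Omega(r_0\log k),\\
\Gamma(k,r_0,s)&=\Omega(\log k+r_0/s)\quad\text{for all }s\ge1.
\end{align*}
These bounds hold already for $n=1$, and also for nonlinear protocols.
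\end{theorem}
The networks are constructed in the appendix.

If every node collects, we get $\tau_{r_0}\le k\Lambda$. Together with Theorems~\ref{thm:main} and~\ref{thm:tight}, this yields the following.

\begin{corollary}
For $2\le r_0\le k^{1/3}$, the ratio $\Gamma(k,r_0,s)$ is as follows, where $\mu=\log k+r_0/s$.
\begin{center}
\begin{tabular}{l|cc}
\hline\hline
Spare rounds & Lower bound & Upper bound\\
\hline
$s=0$ & $\Omega(k/r_0)$ & $k$\\
$s=1$ & $\Omega(r_0\log k)$ & $O(r_0\log k)$\\
$2\le s<8L_1$ & $\Omega(\mu)$ & $O(\mu\log\log k)$\\
$s\ge8L_1$ & $\Omega(\mu)$ & $O(\mu)$\\
\hline\hline
\end{tabular}
\end{center}
\end{corollary}

For a fixed diameter $r_0\ge2$, the gap is thus $\Theta(k)$ with $r_0$ rounds and $\Theta(\log k)$ with any larger number. For growing $r_0$, we do not know the exact order in the first and third rows.

\section{Appendix}

\begin{proof} {\it (Lemma~\ref{lem:seeds})}

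We create $m$ independent batches of blocks. In batch $j\in[m]$, node $u$ gets $8L_jb_u/\beta$ blocks of random forms. This number is rounded to an adjacent integer at random, so that its mean is preserved, independently for all the nodes.

Say that batch $j$ \emph{solves} $v$ if the side information of $v$, together with the values of the blocks of batch $j$ at its in-neighbors, determines all the symbols. This always holds if $d_v=0$.

Let $d_v\ge\beta$, and let $N$ be the number of these blocks. By~(\ref{eq:LP}), $\EE N\ge8L_jd_v/\beta$. Given $N$, by~(\ref{eq:rank}) the probability that $v$ is not solved is at most
\[
\min\{1,2^{d_v-\beta N}\}\le2^{d_v/\beta-N}.
\]
A rounded variable $X$ with mean $a+\phi$, where $a$ is an integer and $0\le\phi<1$, satisfies $\EE2^{-X}=2^{-a}(1-\phi/2)\le e^{-\EE X/2}$. By independence, $\EE2^{-N}\le e^{-\EE N/2}$. Hence batch $j$ fails to solve $v$ with probability at most
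\begin{equation}
e^{(\ln2-4L_j)d_v/\beta}\le e^{-2L_j}\le L_{j-1}^{-2}.
\label{eq:solve}
\end{equation}

The batches are broadcast in the order $m,m-1,\dots,1$, one per round. The seeds are all the blocks of batch $m$ and, for $j<m$, the blocks of batch $j$ at the nodes that batch $j+1$ does not solve. Every other block is at a node that knows all the symbols when its turn comes. So the broadcasts can be carried out once the values of the seeds are known.

By~(\ref{eq:decay}), the expected number of transmissions is $\sum_j8L_j\Lambda\le24L_1\Lambda$. Since batches $j$ and $j+1$ are independent, (\ref{eq:solve}) and~(\ref{eq:decay}) bound the expected number of forms in the seeds by
\[
8L_m\Lambda+\sum_{j<m}\frac{8L_j\Lambda}{L_j^2}\le32L_m\Lambda.
\]
Batch $1$ solves all the nodes except with probability $k\cdot k^{-2}\le1/2$. By Markov's inequality, with probability at least $1/4$ it solves all the nodes and neither count exceeds eight times its mean. This can be checked by Gaussian elimination, and we repeat the construction until it holds.
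\end{proof}
\medskip

The proof of Lemma~\ref{lem:forest} rests on two probability estimates. Fix a node $w$ with $d_w\ge1$, and put
\[
M_t=\sum_{u:\,1\le\dist(u,w)\le t}c_u.
\]
By~(\ref{eq:LP}), $g_t(w)\le M_t\le2\Lambda$.

\begin{lemma}
\label{lem:prob}
Let $1\le t\le T$ and $j\ge1$. Then
\begin{equation}
\Pr[t(w)>t]\le6c_w/M_t.
\label{eq:one}
\end{equation}
The probability that $t(w)>t$ and that some $u$ with $\dist(u,w)\le T$ has $R_u\ge R_w+j$ is at most
\begin{equation}
11c_w2^{-j}M_T/M_t^2.
\label{eq:two}
\end{equation}
\end{lemma}
\begin{proof}
Let $R<h$ and $x=1/\theta_R$. We have $\Pr[R_w=R]\le c_wx$ and $\Pr[t(w)>t\mid R_w=R]\le e^{-M_tx/2}$. As $R$ varies, the intervals $(x/2,x]$ are disjoint. Therefore
\begin{align*}
\sum_Rxe^{-M_tx/2}&\le2\int_0^\infty e^{-M_t\xi/2}\,d\xi=\frac4{M_t},\\
\sum_Rx^2e^{-M_tx/2}&\le\frac83\int_0^\infty\xi e^{-M_t\xi/2}\,d\xi\le\frac{11}{M_t^2}.
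\end{align*}
The first line and $\Pr[R_w=h]\le c_w/\Lambda\le2c_w/M_t$ give~(\ref{eq:one}).

The second event requires $R_w=R<h$, and a node of level at least $R+j$ at a distance in $(t,T]$. Given $R_w=R$, such a node exists with probability at most $2^{-j}xM_T$, independently of the event $t(w)>t$. The second line now gives~(\ref{eq:two}).
\end{proof}
\medskip

\begin{proof} {\it (Lemma~\ref{lem:forest})}

Put $\bar t(w)=\min\{t(w),\ell\}$. A hub $w$ that is not a root is \emph{marked} if
\[
\bar t(\pi^j(w))<4j^2\,t(w)
\]
for every $j\ge1$ for which the ancestor $\pi^j(w)$ exists. Let $D(w)$ be the sum of $t(u)$ over the marked nodes $u$ among $w$ and its ancestors. Choose $\xi$ uniformly from $\{0,\dots,\ell-1\}$. The anchors are the roots and the marked nodes $w$ with
\[
\Big\lfloor\frac{D(w)+\xi}\ell\Big\rfloor>\Big\lfloor\frac{D(\pi(w))+\xi}\ell\Big\rfloor.
\]
Given the levels, a marked node $w$ is an anchor with probability $t(w)/\ell$.

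\emph{1) Proof of~(\ref{eq:depth}).} Denote the sum by $T$. The nodes that are not hubs contribute at most $m$. The quantity $\lfloor(D(w_i)+\xi)/\ell\rfloor$ is the same for all $0\le i\le m$, so the marked nodes contribute $D(w_0)-D(w_m)<\ell$.

For each unmarked hub $w_i$ with $i<m$, choose $j\ge1$ with $t(w_i)\le\bar t(\pi^j(w_i))/(4j^2)$. Note that $\sum_j1/(4j^2)<1/2$. If $i+j<m$, then $t(w_i)\le t(w_{i+j})/(4j^2)$. Different $i$ give different pairs $(i+j,j)$, so these nodes contribute at most $T/2$. If $i+j\ge m$, then $t(w_i)\le\ell/(4(m-i)^2)$, so these nodes contribute at most $\ell/2$. Altogether $T\le m+\ell+T/2+\ell/2$, which is~(\ref{eq:depth}).

\emph{2) Proof of~(\ref{eq:hubs}) and~(\ref{eq:links}).} Nodes with $d_w=0$ contribute nothing to any of the three sums. Fix $w$ with $d_w\ge1$. By~(\ref{eq:one}), $d_w\Pr[w\in\cH]\le6c_w$. By~(\ref{eq:one}) and~(\ref{eq:concave}), the contribution of $w$ to~(\ref{eq:links}) is
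\begin{multline*}
d_w\Pr[t(w)>1]+\sum_{t=1}^{r_0-1}f_{t+1}(w)\Pr[t(w)>t]\\
\le6c_w\Big(1+\sum_{t=1}^{r_0-1}\frac1t\Big)=O(hc_w).
\end{multline*}
Both bounds follow from $\sum_wc_w=2\Lambda$.

\emph{3) Proof of~(\ref{eq:anchors}).} By~(\ref{eq:one}) and~(\ref{eq:concave}),
\[
g(w)\Pr[w\text{ is a root}]\le6c_wg(w)/g_\ell(w)\le6c_wr_0/\ell.
\]
It remains to treat the marked anchors. Let $I=\{i\ge0:2^i<\ell\}$. For $i\in I$, let $Q_i$ be the probability that $w$ is marked and $2^i<t(w)\le2^{i+1}$. The expected contribution of $w$ as a marked anchor is at most $(g(w)/\ell)\sum_{i\in I}2^{i+1}Q_i$. So it suffices to prove
\begin{equation}
\sum_{i\in I}2^iQ_i=O\big(c_wr_0/g(w)\big).
\label{eq:goal}
\end{equation}

Let $i$ and $i+e$ lie in $I$, where $e\ge0$. Put $j=j(e)=\lfloor2^{e/3-1}\rfloor$, so that $8j^3\le2^e$. We claim that
\begin{equation}
Q_i\le11c_w2^{-j}M_{2^{i+e}}/M_{2^i}^2.
\label{eq:Q}
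\end{equation}
For $j=0$, this follows from~(\ref{eq:one}). Let $j\ge1$, and suppose that $w$ is marked and $t(w)\le2^{i+1}$. If $1\le p<j$ and $\pi^p(w)$ exists, then
\[
\bar t(\pi^p(w))<4p^2t(w)\le2^{i+e}<\ell,
\]
so $\pi^p(w)$ is not a root. By induction, $\pi^j(w)$ exists, and its distance to $w$ is at most $4j^3t(w)\le2^{i+e}$. Its level is at least $R_w+j$. Hence~(\ref{eq:two}) gives~(\ref{eq:Q}).

Put $\alpha_i=2^i/M_{2^i}$. By~(\ref{eq:concave}), $\alpha_i\le r_0/g(w)$. We can therefore partition $I$ into the classes
\[
I_\nu=\{i\in I:2^{-\nu-1}<\alpha_ig(w)/r_0\le2^{-\nu}\},\quad\nu\ge0.
\]
For $i\in I_\nu$, apply~(\ref{eq:Q}) with $i+e=\max I_\nu$. Then $\alpha_i<2\alpha_{i+e}$, and
\[
2^iQ_i\le11c_w2^{e-j(e)}\frac{\alpha_i^2}{\alpha_{i+e}}\le22c_w2^{e-j(e)}2^{-\nu}\frac{r_0}{g(w)}.
\]
Within one class, different $i$ give different $e$. The series $\sum_e2^{e-j(e)}$ and $\sum_\nu2^{-\nu}$ both converge, which proves~(\ref{eq:goal}).
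\end{proof}
\medskip

\begin{proof} {\it (Theorem~\ref{thm:main})}

A round may contain any number of transmissions, so the deliveries described below can run in parallel. Every outcome of the random choices gives a correct protocol. It thus suffices to bound the expected number of transmissions, and to repeat the construction until that bound is met within a factor of two.

\emph{Part (a).} Apply Lemma~\ref{lem:seeds} with $m=\min\{s,m^*\}$, so that $L_m=L_s$. Deliver each seed by Lemma~\ref{lem:direct}. This takes $r_0+m\le r$ rounds and $O(r_0L_s\Lambda+L_1\Lambda)$ transmissions.

For the other two parts, first fix the seeds given by Lemma~\ref{lem:seeds} with $m=m^*$. They contain $O(\Lambda)$ forms. Whenever we use the forest, we will have $s\ge8$, and we take $\ell=\min\{r_0,\lfloor s/6\rfloor\}$. Then $3\ell\le s/2$ and $r_0/\ell\le1+12r_0/s$.

During the first $r_0$ rounds, every anchor collects. In the same rounds, every other hub $w$ obtains its \emph{near} symbols, those with $\delta_i(w)\le t(w)$, along shortest paths from their holders. It then lacks $f_{t(w)+1}(w)$ symbols, and we will use the identity
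\begin{equation}
\sum_{i:\,\delta_i(w)\le t(w)}\delta_i(w)+t(w)f_{t(w)+1}(w)=g_{t(w)}(w).
\label{eq:near}
\end{equation}

\emph{Part (b).} For $w\in\cH\setminus\cA$, let $w'$ be its first proper ancestor in $\cH$. Every node strictly between them has $t(\cdot)=1$, so the forest gives a walk in $\graph$ from $w'$ to $w$ of length at most $t(w)+h$. When round $r_0$ is over and $w'$ knows all the symbols, $w'$ sends the symbols that $w$ still lacks along this walk. By~(\ref{eq:near}), the total cost for $w$ is at most $g_{t(w)}(w)+hd_w$.

Apply~(\ref{eq:depth}) to the path from a hub to the first anchor above it. This shows that all the hubs know all the symbols after $r_0+2h+3\ell$ rounds. By~(\ref{eq:hubs})--(\ref{eq:anchors}), the expected cost so far is $O(\Lambda(h+r_0/\ell))$.

Every node is at distance at most $h$ from a hub, namely the first hub on its path to the root. That hub evaluates the seeds of the node and sends it their values. This takes $h$ rounds and $O(h\Lambda)$ transmissions in total. Lemma~\ref{lem:seeds} then completes the protocol in $m^*\le h$ rounds. The number of rounds is at most $r_0+4h+3\ell\le r_0+s$.

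\emph{Part (c).} Put $y=L_2$, so that $y\le h\le2^y$. If $s\ge8h$, use part (b). If $2\le s<18y$, then $L_s\le\max\{1,(2/3)^{s-2}y\}$ gives $sL_s=O(y)$, and we use part (a). Assume therefore that $18y\le s<8h$.

Call $R\in\{0,\dots,h\}$ \emph{active} if $2y\theta_R\ge\beta$. For each active $R$, draw a list $Y_R$ of $\lceil2y\theta_R\rceil+y$ random forms. Every node of level at least $R$ will learn the values of $Y_R$ and broadcast them. The expected number of such nodes is at most $2\Lambda/\theta_R$. We have $\sum_{R\text{ active}}1/\theta_R\le4y$, and so
\[
W:=\sum_{R\text{ active}}|Y_R|\,\frac{2\Lambda}{\theta_R}\le4y\Lambda(h+1+4y)=O(yh\Lambda).
\]

A node $w$ of level at least $R$ learns the values of $Y_R$ by the first of the following rules that applies.
\begin{enumerate}
\item If $w$ is an anchor, it computes them.
\item If $R_w\ge R+3y$, it receives them by Lemma~\ref{lem:direct} in the first $r_0$ rounds. The expected total cost is at most $2r_02^{-3y}W=O(r_0\Lambda/h)$.
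\item If $t(w)=1$, its parent transmits them. The expected total cost is at most $W$.
\item Otherwise, $w$ is a hub, and its parent sends them along a shortest path. The parent omits every value that is determined by the near symbols of $w$ and the values already sent to $w$. Over all $R$, at most $f_{t(w)+1}(w)$ values are sent. By~(\ref{eq:near}), the total cost for $w$, including its near symbols, is at most $g_{t(w)}(w)$.
\end{enumerate}
In rules 3 and 4, the parent acts as soon as round $r_0$ is over and it knows the values of $Y_R$. Starting from $w$, we reach an ancestor covered by rule 1 or 2 in at most $3y$ steps. By~(\ref{eq:depth}), all these deliveries end by round $r_0+6y+3\ell$. The lists are broadcast in the next round, at an expected cost of at most $W$.

We claim that each node $v$ now knows all the symbols, except with probability at most $2/h$. We may assume that $d_v\ge\beta$. Let $R\le h$ be the largest integer with $R\ge0$ and $\theta_R\le d_v/y$, or let $R=0$ if there is none. In all cases $2y\theta_R>d_v$; for $R=h$ this follows from $\theta_h\ge\Lambda\ge d_v$. So $R$ is active and $|Y_R|\ge d_v+y$.

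If $R=0$, every in-neighbor of $v$ has level at least $R$. If $R>0$, then by~(\ref{eq:LP}) some in-neighbor has level at least $R$, except with probability $e^{-d_v/\theta_R}\le e^{-y}$. By~(\ref{eq:rank}), the values of $Y_R$ allow $v$ to decode, except with probability $2^{-y}$. Since $e^{-y}+2^{-y}\le2/h$, the claim follows.

The nodes that decode evaluate their own seeds. The designer knows in advance which nodes do not decode, and their seeds are delivered by Lemma~\ref{lem:direct} during the first $r_0$ rounds. The expected cost of this is $O(r_0\Lambda/h)$. Lemma~\ref{lem:seeds} completes the protocol in $m^*\le y+1$ rounds.

The number of rounds is at most $r_0+7y+2+3\ell\le r_0+s$. By~(\ref{eq:links}), (\ref{eq:anchors}) and $s<8h$, the expected number of transmissions is
\[
O\big(\Lambda(yh+r_0/\ell+r_0/h)\big)=O\big(\Lambda(yh+r_0/s)\big).\qedhere
\]
\end{proof}
\medskip

\begin{proof} {\it (Theorem~\ref{thm:tight})}

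There is one symbol, held by a node $\rho$. A \emph{leg} is a directed path of length $r_0$ that starts at $\rho$, and different legs share only $\rho$. Both constructions consist of legs and some further edges, which do not change the distances from $\rho$. One leg is special, and its end is called $\eta$.

We pad the graph to $k$ nodes with new out-neighbors of $\rho$. We then add \emph{return edges} from every node to $\rho$ and to all the out-neighbors of $\rho$, omitting loops and duplicates. The distances from $\rho$ are unchanged, and the diameter becomes exactly $r_0$.

In any $r$-round protocol, each $v\ne\rho$ is the end of a path from $\rho$, of length at most $r$, on which all the nodes other than $v$ transmit. Otherwise, by induction on the rounds, nothing that $v$ receives depends on the symbol. A shortest such path uses no return edge, so we may ignore these edges in the lower bounds.

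\emph{1) First construction.} Let $0\le s<r_0$. Take $m=\lfloor(k-1)/r_0\rfloor-1$ legs besides the special one. Since $k\ge r_0^3$, we have $m\ge r_0$ and $m\ge k/(2r_0)$. Add edges from $\eta$ to the nodes at depths $1,\dots,r_0-s$ on these $m$ legs.

A path through $\eta$ to the end of one of these legs has length at least $r_0+s+1$. So in $r_0+s$ rounds all their inner nodes must transmit, and $\tau_{r_0+s}\ge m(r_0-1)$.

With one more round, it is enough that the $r_0+1$ nodes of the special leg transmit, followed by the nodes at depths $r_0-s,\dots,r_0-1$ on the other legs. Hence $\Lambda\le\tau_{r_0+s+1}\le r_0+1+ms$. The ratio $\tau_{r_0+s}/\Lambda$ is at least $m/3\ge k/(6r_0)$ for $s=0$, and at least $r_0/(6s)$ for $1\le s<r_0$.

\emph{2) Second construction.} This is based on the usual integrality gap example for set cover. Since $\Gamma\ge1$, we may assume that $k\ge2^{12}$. Let $a=\lfloor(\log k)/12\rfloor$.

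Besides the special leg, take $r_0$ groups of legs. Each group has $2a$ legs whose ends are called \emph{selectors}. For every set of $a$ of its selectors, the group has one more leg. The end of that leg is called a \emph{terminal}, and it receives edges from these $a$ selectors. Add edges from $\eta$ to all the nodes on the legs of the groups, except $\rho$ and the terminals. Before padding, the number of nodes is at most $2r_0^24^a\le2k^{5/6}\le k$.

Give weight $1$ to the $r_0+1$ nodes of the special leg, and weight $1/a$ to each selector. Every $v\ne\rho$ is reached by a path from $\rho$ whose nodes before $v$ lie on the special leg. The only exceptions are the terminals, for which we pass through $\eta$ and then a uniformly random adjacent selector. Each node precedes $v$ on this path with probability at most its weight. The path meets $S_t(v)$ for every $1\le t\le\dist(\rho,v)$. Hence the weights satisfy~(\ref{eq:LP}), and $\Lambda\le3r_0+1\le4r_0$.

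Consider one group, in a protocol with any number of rounds. If fewer than $a$ of its selectors transmit, then at least $a+1$ are silent, so at least $a+1$ terminals have only silent selectors. The predecessors of these terminals on their own legs must transmit. Each group thus makes at least $a$ transmissions, and $\tau_r/\Lambda\ge a/4$ for every $r$.

Now let $r=r_0+1$. Call a leg \emph{full} if all its $r_0-1$ inner nodes transmit. A path through $\eta$ to a terminal has length at least $r_0+2$. So for each terminal, either its own leg or the leg of one of its selectors is full. By the same counting, each group has at least $a$ full legs. Hence $\tau_{r_0+1}\ge ar_0(r_0-1)$, and $\tau_{r_0+1}/\Lambda\ge a(r_0-1)/4$.

The first construction gives the bound for $s=0$, and the second gives the bound for $s=1$. For any $s\ge1$, the larger of the two ratios is $\Omega(\log k+r_0/s)$, where for $s\ge r_0$ the second construction alone suffices.
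\end{proof}

\end{document}
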